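# A √log n Threshold for Online Dynamic Facility Location with General Distances

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Online Dynamic Facility Location, the distances between $n$ clients and $m$ facilities change in every round. An algorithm pays for open facilities, for connections, and for each change of a client's facility. The algorithm of Fotakis, Kavouras and Zakynthinou, which does not need the triangle inequality, keeps these three costs within factors $O(\log n)$, $O(1)$ and $O(\log m)$ of the optimal total cost. We study how far the first factor can be lowered for general (non-metric) distances. Let $N=\min\{m,n\}$ be large. We prove that every randomized algorithm with facility ratio $\alpha\le c\sqrt{\log N}$ and finite connection ratio has switching ratio at least $N^{c/\alpha}$, for an absolute constant $c>0$. The bound holds against an oblivious adversary and assumes nothing about running time. Conversely, with unbounded computation, the ratios $O(\sqrt{\log n})$, $O(1)$ and $O(\log m)$ can be achieved together. Thus, when $m$ and $n$ are polynomially related, the best facility ratio compatible with polylogarithmic switching is $\Theta(\sqrt{\log n})$. For facility ratios $\alpha$ between 12 and a small multiple of this threshold, the best switching ratio is $n^{\Theta(1/\alpha)}$.

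**Keywords:** dynamic facility location; competitive analysis; lower bounds; low-degree testing

## 1. Introduction

Facility Location asks for a set of open facilities that balances opening costs against the distances of the clients. In the dynamic version of Eisenstat, Mathieu and Schabanel [1], the distances change over time, and a third cost is charged whenever a client changes its facility. This cost rewards solutions that are stable.

Fotakis, Kavouras and Zakynthinou [2] introduced the online version, ODFL, and gave a randomized $O(\log m+\log n)$-competitive algorithm. The two logarithms have different origins. Their fractional solution pays at most the optimal total cost for facilities and connections, and $O(\log m)$ times the optimum for switching. Rounding it multiplies the facility cost by $O(\log n)$. The first logarithm is matched by a lower bound with a single client. No lower bound in [2] accounts for the second.

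The rounding loss resembles the logarithm in the hardness of Set Cover, but that hardness does not restrict an online algorithm with unlimited computation. Nor does ODFL force an algorithm to keep a facility that turns out to be useless. In this paper, we show that an unconditional obstacle exists nevertheless, and that its size is the square root of the logarithm.

**Model.** There are a set $F$ of $m\ge2$ facilities, a set $C$ of $n\ge 2$ clients, an opening cost $f>0$ and a switching cost $g>0$. In round $t=1,\dots,T$, the algorithm receives a vector $d_t\in\mathbb R_+^{F\times C}$. Knowing neither $T$ nor the later vectors, it chooses an open set $A_t\subseteq F$ and an assignment $\phi_t:C\to A_t$. Its costs are

$$\mathrm{Fac}=f\sum_t|A_t|,\qquad \mathrm{Con}=\sum_{t,j}d_t(\phi_t(j),j),\qquad \mathrm{Sw}=g\sum_{t,j}\mathbb 1\{\phi_t(j)\ne\phi_{t-1}(j)\}.$$

As in [2], every client pays for a switch in round 1. **We do not assume the triangle inequality.** The problem is stated for metrics in [2], but the algorithm and analysis there never use this assumption.

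Let $\mathrm{OPT}(\sigma)$ be the least total cost of an offline integral solution for the input $\sigma$. An algorithm has *facility ratio* $\alpha\ge1$ if

$$\mathbb E[\mathrm{Fac}(\sigma)]\le\alpha\cdot\mathrm{OPT}(\sigma)+a_0$$

for every $\sigma$, where $a_0$ may depend on $m,n,f,g$. The *connection ratio* $\xi\ge1$ and the *switching ratio* $\beta\ge1$ are defined in the same way. The adversary is oblivious, and $\log$ has base 2.

In these terms, the ratios obtained in [2] are $O(\log n)$, $O(1)$ and $O(\log m)$. (We read its rounding with one exponential clock per facility, shared by all clients as in [1]. With independent clocks for all pairs, as printed, it opens $\Omega(m)$ facilities in expectation when $n\ge m$ and all distances are zero.)

**Related work.** Offline, the problem has an $O(\log nT)$-approximation for general distances [1] and a constant approximation for metrics [3]. The online algorithm of [2] builds on the regularization method of Buchbinder, Chen and Naor [4]. With one client, ODFL is a uniform metrical task system. For task systems on any finite metric, service ratio 1 is compatible with a polylogarithmic movement ratio [5]. Our lower bound shows that no such guarantee survives when many clients share the cost of the facilities.

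For Online Set Cover, Korman [6] proved a lower bound of $\Omega(\log m\log n)$ against efficient algorithms under a complexity assumption. Doron-Arad and Naor [7] and Levin [8] recently proved unconditional superlogarithmic bounds. These results rely on purchases being irrevocable. For dynamic Set Cover, Gupta et al. [9] give algorithms that change few sets, and Abboud et al. [10] use PCP techniques to prove conditional lower bounds on update time.

Several of our ingredients are classical. Trade-offs of the form $k$ versus $n^{1/k}$ come from the dynamization of data structures [11,12]. Our clients use a variant of the gadget of Lund and Yannakakis [13]. Lemma 2 uses standard PCP arguments, namely the degree reduction found in [14] and the line-point test [15,16]. The upper bound passes to a Bayesian problem by minimax duality, as in [17], and uses correlated sampling [1,18].

## 2. Results

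Our main result is the following lower bound.

**Theorem 1.** *There is a constant $c>0$ such that the following holds whenever $N=\min\{m,n\}$ is sufficiently large and $1\le\alpha\le c\sqrt{\log N}$. Every randomized algorithm for ODFL with general distances that has facility ratio $\alpha$ and a finite connection ratio has switching ratio at least $N^{c/\alpha}$.*

Throughout this range, the switching ratio is at least $2^{\sqrt{\log N}}$. For constant $\alpha$, it is polynomial in $N$. Our second result shows that the exponent and the range both have the right order when $m$ and $n$ are polynomially related.

**Theorem 2.** *For every integer $k\ge1$, there is a randomized algorithm for ODFL with general distances, with no bound on its running time, that has facility ratio $12k$, connection ratio $7$ and switching ratio*

$$O\big(\log m+k\,e^{-k}\,n^{1/k}\log n\,\log(mn)\big).$$

*For $k=\lceil2\sqrt{\ln n}\,\rceil$, these ratios are $O(\sqrt{\log n})$, $7$ and $O(\log m)$.*

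In particular, with unbounded computation, the competitive ratio $O(\log m+\log n)$ of [2] improves to $O(\log m+\sqrt{\log n})$. The algorithm has two parts.

1. **Algorithm 1 (Snapshot algorithm)** keeps $k$ samples of the optimal assignment and renews them at geometrically spaced rates. This gives the factor $n^{1/k}$.
2. **Algorithm 2 (Rounding algorithm)** connects clients by exponential clocks and consults the samples only when a clock rings late. This gives the factor $e^{-k}$.

Taking $k=\lfloor\alpha/12\rfloor$ and combining the theorems gives the trade-off.

**Corollary 1.** *Suppose that $\log m=\Theta(\log n)$. Among randomized algorithms for general distances with facility ratio $\alpha$ and connection ratio $7$, the best switching ratio is $n^{\Theta(1/\alpha)}$ for $12\le\alpha\le c'\sqrt{\log n}$ and $O(\log n)$ for $\alpha\ge c''\sqrt{\log n}$, for suitable constants $c',c''>0$.*

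**Organization.** Section 3 proves Theorem 1. Sections 4 and 5 analyze Algorithms 1 and 2 and prove Theorem 2. Section 6 discusses the scope of the results.

## 3. The Lower Bound

In our instance, the offline solution holds a secret polynomial $P$, and its main facilities spell out the table of values of $P$. Time is divided into nested blocks at $L=\Theta(\alpha)$ scales. Each block reveals one new value of $P$ and presents clients that check the table against this value. The facilities that the online algorithm had opened earlier are unlikely to pass. As a result, a $2^{-O(\alpha)}$ fraction of these clients must use new facilities, all over the table.

The clients of each scale are $B=N^{\Theta(1/\alpha)}$ times as numerous as those of the next shorter scale. If $B$ is much larger than $\beta2^{O(\alpha)}$, the algorithm cannot afford to move them during a shorter block. It then keeps $L$ generations of facilities open at once, which is too many.

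**Algebraic tools.** Let $\mathbb F$ be a field with $q$ elements, and let $\mathbb F^*=\mathbb F\setminus\{0\}$. Degree means total degree unless stated otherwise. We use the line-point test in three dimensions.

**Theorem 3** ([15]; in this form, [16, Theorem 1.5]). *There is a constant $\kappa_0\in(0,1]$ with the following property. Let $U:\mathbb F^3\to\mathbb F$, let a polynomial $\zeta_S$ of degree at most $D$ be given on every line $S\subseteq\mathbb F^3$, and let $\epsilon>\epsilon_0>(D/q)^{\kappa_0}$. If $U(x)=\zeta_S(x)$ with probability at least $\epsilon$ for a uniformly random pair $x\in S$, then some polynomial of degree at most $D$ agrees with $U$ on at least an $\epsilon-\epsilon_0$ fraction of $\mathbb F^3$.*

We also need a standard counting bound.

**Lemma 1.** *Let each element $s$ of a finite set $\Omega$ have a list $X_s$ of at most $r$ values, and let $2r/\delta$ be an integer. Consider a family of functions on $\Omega$, any two of which agree on at most a $\delta^2/(2r)$ fraction of $\Omega$. Fewer than $2r/\delta$ of these functions $Q$ satisfy $Q(s)\in X_s$ for more than a $\delta$ fraction of the elements $s$.*

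**Proof.** There are at most $r|\Omega|$ pairs $(s,y)$ with $y\in X_s$. By inclusion-exclusion, the graphs of $w=2r/\delta$ such functions would cover more than $\big(w\delta-\frac{w^2}{2}\cdot\frac{\delta^2}{2r}\big)|\Omega|=r|\Omega|$ of them. $\square$

A value of $P$ can be checked against the restriction of $P$ to a line. Having one facility for each possible restriction would make $m$ too large, so we spread each restriction over $\mathbb F^3$. Fix an integer $b\ge2$ and put

$$D=3b,\qquad \gamma(\lambda)=(\lambda,\lambda^b,\lambda^{b^2}).$$

Given a univariate polynomial $Q$ of degree less than $b^3$, replace each monomial $\lambda^{i+jb+kb^2}$, where $0\le i,j,k<b$, by $x_1^ix_2^jx_3^k$. The resulting polynomial $\tilde Q$ has degree at most $D$ and satisfies $\tilde Q(\gamma(\lambda))=Q(\lambda)$.

A *test* is a tuple $\theta=(\lambda,\omega,\mu,S)$, where $\lambda\in\mathbb F^*$, $\omega\in\mathbb F^3$, $\mu\in\mathbb F\times\mathbb F^*$, and $S$ is a line through the point

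$$x=\mu_1\gamma(\lambda)+\mu_2\omega .$$

For a uniformly random test, $(x,S)$ is a uniformly random incident pair. A *certificate* consists of the following lists, each of size at most $r$:

- for each point $x$, a list $Y_x\subseteq\mathbb F$;
- for each line $S$, a list $\Lambda_S$ of polynomials on $S$ of degree at most $D$;
- for each pair $(\lambda,\omega)$, a list $\Pi_{\lambda,\omega}$ of bivariate polynomials of degree at most $D$.

Given a value $z\in\mathbb F$ and lists $(X_\lambda)_{\lambda\in\mathbb F^*}$, the test *accepts* if some $\rho\in\Pi_{\lambda,\omega}$ satisfies

$$\rho(0,0)=z,\qquad \rho(1,0)\in X_\lambda,\qquad \rho(\mu)\in Y_x\cap\{\zeta(x):\zeta\in\Lambda_S\}.$$

**Lemma 2.** *There is a constant $\kappa\ge1$ such that the following holds for all integers $r,b\ge2$ and $q\ge(rb)^\kappa$. For all lists $(X_\lambda)$ of size at most $r$, there is a set $Z\subseteq\mathbb F$ with $|Z|\le q/12$ such that, for every $z\notin Z$ and every certificate, a random test accepts with probability at most $1/12$.*

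**Proof.** Put $\epsilon=1/(36r^2)$, $w=8r/\epsilon$ and $\delta=1/(36w)$. Every inequality below that needs a large field asks for $q$ to exceed a fixed polynomial in $r$ and $b$, so a large enough $\kappa$ ensures all of them.

Call a univariate polynomial $Q$ of degree at most $Db^2$ *popular* if $Q(\lambda)\in X_\lambda$ for more than a $\delta$ fraction of $\mathbb F^*$. Let $Z$ be the set of values $Q(0)$ of popular polynomials. By Lemma 1, $|Z|<2r/\delta\le q/12$.

Fix $z\notin Z$ and a certificate. Let $\mathcal G$ be the set of polynomials $G$ on $\mathbb F^3$ of degree at most $D$ with $G(x)\in Y_x$ for more than an $\epsilon/4$ fraction of the points. Lemma 1 and the Schwartz–Zippel lemma give $|\mathcal G|<w$. Write $W_x=\{G(x):G\in\mathcal G\}$. We bound the probabilities of three events.

(i) *Some $\zeta\in\Lambda_S$ has $\zeta(x)\in Y_x\setminus W_x$.* Fix $i,j\le r$. Let $U(x)$ be the $i$-th element of $Y_x\setminus W_x$, or $x_1^{D+1}$ if there is none. Let $\zeta_S$ be the $j$-th element of $\Lambda_S$, or zero if there is none. Suppose that $U(x)=\zeta_S(x)$ with probability at least $\epsilon$. Theorem 3 with $\epsilon_0=\epsilon/2$ gives a polynomial $G$ of degree at most $D$ that agrees with $U$ on at least an $\epsilon/2$ fraction of the points. It agrees with $x_1^{D+1}$ on at most a $(D+1)/q<\epsilon/4$ fraction. Hence $G(x)\in Y_x\setminus W_x$ on more than an $\epsilon/4$ fraction. This puts $G$ in $\mathcal G$, contradicting the definition of $W_x$. A union bound over $i,j$ shows that (i) has probability at most $r^2\epsilon=1/36$.

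(ii) *Some $\rho\in\Pi_{\lambda,\omega}$ and $G\in\mathcal G$ have $\rho(\mu)=G(x)$, although $\rho(s_1,s_2)$ and $G(s_1\gamma(\lambda)+s_2\omega)$ are different polynomials.* Given $(\lambda,\omega)$, the point $\mu$ is uniform. This event therefore has probability at most $rwD/(q-1)\le1/36$.

(iii) *Some $G\in\mathcal G$ with $G(0)=z$ has $G(\gamma(\lambda))\in X_\lambda$.* The polynomial $G\circ\gamma$ has degree at most $Db^2$ and takes the value $z\notin Z$ at zero, so it is not popular. This event has probability at most $w\delta=1/36$.

Suppose that the test accepts by means of $\rho$ and that neither (i) nor (ii) occurs. Then $\rho(\mu)=G(x)$ for some $G\in\mathcal G$, and $\rho(s_1,s_2)=G(s_1\gamma(\lambda)+s_2\omega)$ identically. Evaluating at $(0,0)$ and $(1,0)$ gives (iii). $\square$

**The instance.** Fix an algorithm with ratios $\alpha,\xi,\beta$, where for now $\alpha\le\sqrt{\log N}$ is an integer. Let $q$ be the power of two in $[(\log N)^\kappa,2(\log N)^\kappa)$, and set

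$$L=15\alpha,\quad r=84\alpha,\quad b=\lceil(\log N)^{5/12}\rceil,\quad h=\lceil(\log N)^{1/4}\rceil,\quad v=\Big\lfloor\frac{\log N}{20\log q}\Big\rfloor,\quad B=\lfloor h^{v/L}\rfloor .$$

For large $N$, we have $B\ge2$ and

$$q\ge(rb)^\kappa,\qquad v(h-1)<b^3,\qquad q^v\le N^{1/20},\qquad h^v\ge N^{1/(100\kappa)}. \tag{1}$$

*Blocks.* The number of rounds $T$ is a large multiple of $B^L$. For each *level* $\ell\in[L]$, divide the rounds into consecutive *$\ell$-blocks* of length $B^\ell$. An $L$-block is called a *phase*. A phase contains at most $B^L\le h^v$ blocks of all levels together. Let $V=\mathbb F^v$, fix $H\subseteq\mathbb F$ with $|H|=h$, and give the blocks of each phase distinct *centers* in $H^v$.

For each phase, independently draw a uniformly random polynomial $P$ on $V$ with degree less than $h$ in each variable. Its values on $H^v$ are independent and uniform. The *value* of a block with center $p$ is $z=P(p)$.

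*Facilities.* There are four kinds of variables, each with a set of labels. Here $\ell\in[L]$ and $a\in V$.

| Kind | Variable | Labels |
|---|---|---|
| main | $u\in V$ | elements of $\mathbb F$ |
| point | $(\ell,a,x)$, with $x\in\mathbb F^3$ | elements of $\mathbb F$ |
| line | $(\ell,a,S)$, with $S$ a line of $\mathbb F^3$ | polynomials on $S$ of degree at most $D$ |
| plane | $(\ell,a,\lambda,\omega)$, with $\lambda\in\mathbb F^*$, $\omega\in\mathbb F^3$ | bivariate polynomials of degree at most $D$ |

Let $K_1,\dots,K_4$ be the numbers of variables of the four kinds, and let $K=K_1K_2K_3K_4$. Make $K/K_i$ copies of each variable of kind $i$, and call each copy a *site*. There are then $K$ sites of each kind. A facility is a site together with a label.

*Clients.* A *check* of level $\ell$ consists of a direction $a\in V$, a test $\theta=(\lambda,\omega,\mu,S)$ and four copy numbers, one for each kind. During an $\ell$-block with center $p$, its four sites are the indicated copies of

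$$p+\lambda a,\qquad(\ell,a,x),\qquad(\ell,a,S),\qquad(\ell,a,\lambda,\omega).$$

In any fixed round, if the level and the check are uniformly random, each of these sites is uniform among the $K$ sites of its kind. The main site is uniform even when the level is fixed.

Fix a subset $\mathbb F_0$ containing half of $\mathbb F$. Let $\mathcal R$ be the multiset of the sets $\{y:Q(y)\in\mathbb F_0\}$, where $Q$ ranges over the $q^{2r}$ univariate polynomials of degree less than $2r$. Any $2r$ distinct elements belong to a random member of $\mathcal R$ independently, each with probability $1/2$.

For each check of level $\ell$ and each $(R_1,R_2,R_3)\in\mathcal R^3$, create $B^\ell$ identical clients. Level $\ell$ thus has $MB^\ell$ clients, where $M$ does not depend on $\ell$. During an $\ell$-block with value $z$, such a client is at distance zero from the following facilities:

- at its main site, the labels $y\in R_1$;
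- at its point site, the labels $y\in R_2$;
- at its line site, the labels $\zeta$ with $\zeta(x)\in R_3$;
- at its plane site, the labels $\rho$ with $\rho(0,0)=z$, $\rho(1,0)\notin R_1$ and $\rho(\mu)\notin R_2\cup R_3$.

Its distance to every other facility is $\Delta=84\xi$. Finally, set $f=1/K$ and $g=1/(LM)$.

**Lemma 3.** *For large $N$, the instance can be padded to exactly $m$ facilities and $n$ clients. For large $T$, it then has $\mathrm{OPT}\le6T$ for every choice of the polynomials.*

**Proof.** The quantities $L$, $q$, $q^{2r}$ and $q^{(D+1)^2}$ are all $N^{o(1)}$. Hence $K_i\le q^vN^{o(1)}$, and there are at most $q^{4v}N^{o(1)}\le N$ facilities. There are $K^3$ tuples of copy numbers, so $M\le q^{13v}N^{o(1)}$. The number of clients is at most $2MB^L\le q^{14v}N^{o(1)}\le N$. Pad with facilities at distance $\Delta$ from all these clients, and with clients at distance zero from every facility.

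The offline solution opens one facility at each site. At a copy of the main variable $u$, it uses the label $P(u)$. For a level $\ell$ with current center $p$ and a direction $a$, let $Q(\lambda)=P(p+\lambda a)$ and $G=\tilde Q$. This is well defined by (1). At the corresponding point, line and plane sites, the solution uses the labels

$$G(x),\qquad G|_S,\qquad \rho(s_1,s_2)=G(s_1\gamma(\lambda)+s_2\omega).$$

We have $\rho(0,0)=z$, $\rho(1,0)=P(p+\lambda a)$ and $\rho(\mu)=G(x)$. So if a client is not at distance zero from one of its first three open facilities, it is at distance zero from the fourth.

The facility cost is $4KfT=4T$. A client of level $\ell$ switches only at the start of an $\ell$-block, so the switching cost is at most $gLMT=T$. Keeping the padding clients at one fixed facility adds at most $fT+gn\le T$. $\square$

**The online cost.** Take $T\ge a_0$. By Lemma 3, the algorithm satisfies

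$$\mathbb E[\mathrm{Fac}]\le7\alpha T,\qquad\mathbb E[\mathrm{Con}]\le7\xi T,\qquad\mathbb E[\mathrm{Sw}]\le7\beta T. \tag{2}$$

In particular, $\mathbb E|A_t|\le7\alpha K$ for a uniformly random round $t$. The *age* of a facility in $A_t$ is the number of consecutive rounds, ending with $t$, in which it has been open.

**Lemma 4.** *Suppose that $\beta\le B/(168\cdot2^{4r})$. Choose a round $t$, a level $\ell$ and a check of level $\ell$ uniformly at random, independently of the input and of the algorithm's random bits. With probability at least $1/2$, the main site of the check has an open facility whose age lies in $[2B^{\ell-1},2B^\ell)$.*

**Proof.** Let $I$ be the $\ell$-block containing $t$, with center $p$ and value $z$. Call a facility *old* if it was open throughout the preceding $\ell$-block. If there is no preceding block, no facility is old. An open facility that is not old has age less than $2B^\ell$.

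Fix everything about the check except its test $\theta$. Let $X_\lambda$ be the list of labels of the old facilities at the chosen copy of $p+\lambda a$. Form a certificate from the labels that are open in round $t$ at the chosen copies of the point, line and plane variables with first coordinates $(\ell,a)$. Replace every list longer than $r$ by the empty list. None of these lists depends on $\theta$. Let $Z$ be the set that Lemma 2 associates with $(X_\lambda)$.

We show that each of the following six events has probability at most $1/12$.

1. *Some client is served at positive distance in round $t$.* By (2), this has probability at most $7\xi/\Delta=1/12$.
2. *The main site of the check has more than $r$ old facilities.* Old facilities are open in round $t-B^\ell$, and the site is uniform. Their expected number is therefore at most $7\alpha=r/12$, and Markov's inequality applies.
3. *The other three sites together have more than $r$ open facilities.* Each site is uniform within its kind, so the expected total is at most $\mathbb E|A_t|/K\le r/12$.
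4. *$z\in Z$.* The lists $X_\lambda$ are determined before $I$ begins. The earlier input depends only on the values of other blocks, so $z$ is uniform and independent of $Z$.
5. *$z\notin Z$ and the test $\theta$ accepts.* This is Lemma 2, applied after conditioning on everything except $\theta$.
6. *At least a $2^{-4r}$ fraction of the check's clients switch during the rounds in $(t-2B^{\ell-1},t]$.* Each switch falls in this window for at most $2B^{\ell-1}$ values of $t$, and level $\ell$ has $MB^\ell$ clients. Averaging over rounds, levels and checks, the expected fraction is at most
$$\frac{2}{BLMT}\cdot\frac{\mathbb E[\mathrm{Sw}]}{g}\le\frac{14\beta}{B}\le\frac{2^{-4r}}{12}.$$

With probability at least $1/2$, none of these events occurs. In that case, no list at the four sites was replaced, and the test rejects. Put $E_1=X_\lambda$, $E_2=Y_x$ and $E_3=\{\zeta(x):\zeta\in\Lambda_S\}$. Every open plane label $\rho$ with $\rho(0,0)=z$ then satisfies

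$$(\rho(1,0),\rho(\mu),\rho(\mu))\notin E_1\times E_2\times E_3.$$

For each such $\rho$, choose an index $i$ for which the $i$-th entry of the triple lies outside $E_i$, and require this entry to belong to $R_i$. Require also that $R_i\cap E_i=\emptyset$ for $i=1,2,3$. These membership conditions are consistent. There are at most $2r$ of them for each $R_i$ and at most $4r$ in total. Thus at least a $2^{-4r}$ fraction of the check's clients meet all of them.

Such a client is at distance $\Delta$ from every open facility at its point, line and plane sites, and from every old facility at its main site. Since event 1 does not occur, it uses a facility at the main site that is not old. Since event 6 does not occur, one of these clients has not switched in $(t-2B^{\ell-1},t]$. Its facility has age at least $2B^{\ell-1}$ and less than $2B^\ell$. $\square$

**Proof of Theorem 1.** Suppose that $\beta\le B/(168\cdot2^{4r})$. The age intervals in Lemma 4 are disjoint for different levels, and the main site is uniform and independent of $t$ and $\ell$. Summing over levels and main sites gives

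$$\mathbb E|A_t|\ge KL/2>7\alpha K,$$

which contradicts (2). Hence $\beta>B/(168\cdot2^{336\alpha})$. By (1),

$$\log\beta\ \ge\ \frac{\log N}{1500\kappa\alpha}-345\alpha .$$

When $\alpha$ is at most a sufficiently small constant times $\sqrt{\log N}$, the right side is at least $\log N/(3000\kappa\alpha)$. Rounding a real $\alpha\ge1$ up to an integer at most doubles it, and the theorem follows. $\square$

## 4. The Snapshot Algorithm

We now turn to Theorem 2. We first reduce to the case where the input comes from a known distribution. We then construct an assignment that opens few facilities but may switch often. Section 5 will use this assignment only with small probability.

**Lemma 5.** *Fix $\alpha,\xi,\beta$. Suppose that for every finitely supported distribution on inputs, some online algorithm satisfies*

$$\mathbb E\big[\mathrm{Fac}/\alpha+\mathrm{Con}/\xi+\mathrm{Sw}/\beta\big]\le\mathbb E[\mathrm{OPT}]. \tag{3}$$

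*Then a single randomized algorithm has the ratios $\alpha,\xi,\beta$, with $a_0=0$.*

**Proof.** Describe a randomized algorithm by giving, for every finite input, a distribution on its finitely many possible outputs. These distributions must be consistent under taking prefixes. The descriptions form a closed subset of a product of simplices, which is compact. For each input, the descriptions that satisfy (3) on that input form a closed set.

On a finite collection of inputs, only finitely many deterministic behaviors are possible. By the hypothesis and von Neumann's minimax theorem, some mixture of them satisfies (3) on every input in the collection. By compactness, one algorithm satisfies (3) on all inputs. Each of the three terms is nonnegative, so each is at most $\mathrm{OPT}$. $\square$

From now on, fix a finitely supported distribution and an optimal solution $(\phi_t^*)$ for each input in its support. Extend all inputs to a common length $T$ by idle rounds, in which nothing is paid and $\phi^*_t$ does not change. Let $\mathcal F_t$ be the information revealed by round $t$, and define

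$$p_{ij}^t=\Pr[\phi_t^*(j)=i\mid\mathcal F_t],\qquad y_t=\mathbb E\big[\,|\phi_t^*(C)|\;\big|\;\mathcal F_t\big],$$

with $p^0=0$. An online algorithm that knows the distribution can compute these quantities. They satisfy

$$1\le y_t\le n,\qquad\sum_i\max_jp_{ij}^t\le y_t. \tag{4}$$

Let $J\ge n$ be the expected number of switches of the optimal solution.

The probabilities $p^t$ may fluctuate much more than the optimum moves, so we follow them lazily. For $\eta\in(0,1]$, the *$\eta$-smoothing* starts at $x^0=0$. In round $t$, it sets $x_{ij}^t$ to the point of the interval

$$\big[\max\{p_{ij}^t-\eta,0\},\ 2p_{ij}^t\big]$$

closest to $x_{ij}^{t-1}$. All its entries lie in $[0,1]$.

**Lemma 6.** *The $\eta$-smoothing satisfies $\mathbb E\sum_t\|x^t-x^{t-1}\|_1\le4\ln(1+1/\eta)\,J$.*

**Proof.** For a pair $(i,j)$, use the nonnegative potential

$$\Psi(x,p)=x+2p\ln\frac{1+\eta}{x+\eta},$$

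which is initially zero. In round $t$, first update $p$. Its coefficient is determined by $\mathcal F_{t-1}$ and lies in $[0,2\ln(1+1/\eta)]$. Moreover,

$$\mathbb E[p_{ij}^t\mid\mathcal F_{t-1}]-p_{ij}^{t-1}\le\Pr[\phi_t^*(j)=i\ne\phi_{t-1}^*(j)\mid\mathcal F_{t-1}].$$

Over all pairs and rounds, these updates add at most $2\ln(1+1/\eta)J$ to the potentials in expectation.

Next, update $x$. We have $\partial\Psi/\partial x=1-2p/(x+\eta)$. While $x$ rises, $x+\eta\le p$, so the derivative is at most $-1$. While $x$ falls, $x\ge2p$, so the derivative is nonnegative. The potential therefore pays for every rise of $x$. The total fall is at most the total rise. $\square$

Let $\bar x$ be the smoothing with $\eta=1/(4mn)$, and let $\tau_t=\sum_{s\le t}\|\bar x^s-\bar x^{s-1}\|_1$.

A *snapshot* taken in round $s$ is an assignment $\psi$ together with a threshold for each client. The assignment is drawn from the distribution of $\phi_s^*$ given $\mathcal F_s$, further conditioned on $p^s_{\psi(j),j}\ge1/(2mn)$ for all $j$. By a union bound, this last event has probability at least $1/2$. Hence

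$$\mathbb E|\psi(C)|\le2y_s,\qquad\Pr[\psi(j)=i]\le4\bar x_{ij}^s. \tag{5}$$

The threshold $u_j$ is uniform in $(0,\bar x^s_{\psi(j),j}]$. Client $j$ is *valid* in round $t\ge s$ if $u_j\le\bar x^{t'}_{\psi(j),j}$ for all $t'\in[s,t]$.

By (5), the pair $(\psi(j),u_j)$ has density at most 4. For every fixed input, it follows that

$$\Pr[j\text{ is valid in round }t\text{ and }\psi(j)=i]\le4\bar x_{ij}^t\le8p_{ij}^t, \tag{6}$$

$$\mathbb E[\text{number of clients that become invalid in round }t]\le4(\tau_t-\tau_{t-1}). \tag{7}$$

> **Algorithm 1. The snapshot algorithm**
>
> **Parameters:** $B=n^{1/k}$ and slots $\ell=0,\dots,k-1$, each holding one snapshot.
>
> **In round $t$:**
> 1. Put a new snapshot in slot $\ell$ if $t=1$, if $\lfloor\tau_t/B^\ell\rfloor>\lfloor\tau_{t-1}/B^\ell\rfloor$, or if $y_t<y_s/2$, where $s$ is the round of its current snapshot.
> 2. Let $\chi_t(j)$ be the facility of $j$ in the highest slot where $j$ is valid. If there is no such slot, let $\chi_t(j)=\bot$.

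The rounds in which a slot is renewed depend only on the input. After step 1, the snapshot in slot $\ell$ satisfies $y_s\le2y_t$ and $\tau_t-\tau_s<B^\ell$. By (7),

$$\mathbb E[\text{number of clients invalid in slot }\ell\text{ in round }t]\le4B^\ell. \tag{8}$$

**Lemma 7.** *The expected number of pairs $(t,j)$ with $t\ge2$ and $\chi_t(j)\ne\chi_{t-1}(j)$ is $O(k\,n^{1/k}\log n\log(mn))\cdot J$.*

**Proof.** Fix the input. Suppose that $\chi_t(j)\ne\chi_{t-1}(j)$, and let $\ell$ be the highest slot in which $j$ is valid in at least one of the two rounds.

If slot $\ell$ is not renewed in round $t$, then $j$ has just become invalid in it. By (7), there are at most $4k\tau_T$ such changes in expectation.

If slot $\ell$ is renewed, then either $\ell=k-1$ or $j$ is invalid in slot $\ell+1$. By (8) and $B^k=n$, each renewal accounts for at most $\min\{n,4B^{\ell+1}\}$ such changes in expectation. By (4), the condition on $y_t$ causes at most $\log n$ renewals in a row. Slot $\ell$ is therefore renewed at most $(1+\tau_T/B^\ell)(1+\log n)$ times.

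Altogether, the expected number of changes is at most

$$4k\tau_T+k(1+\log n)(n+4B\tau_T).$$

Now average over the input, using $n\le J$ and $\mathbb E[\tau_T]\le4\ln(1+4mn)J$. $\square$

## 5. The Rounding Algorithm

In this section, $x$ denotes the smoothing with $\eta=1/(2m)$. It satisfies $x_{ij}^t\le2p_{ij}^t$ and $\sum_ix_{ij}^t\ge1/2$. We round it with exponential clocks, represented by one Poisson process that all clients share.

> **Algorithm 2. The rounding algorithm**
>
> **Initialization:** Draw a Poisson process of unit intensity on $F\times[0,1]\times[0,\infty)$, independently of the snapshots.
>
> **In round $t$, for each client $j$:**
> 1. Among the points $(i,u,s)$ with $u\le x_{ij}^t$, find the one with the least $s$. Call it the *first point* of $j$, and call $j$ *late* if $s>2k$.
> 2. If $j$ is late and $\chi_t(j)\ne\bot$, connect $j$ to $\chi_t(j)$. Otherwise, connect $j$ to the facility of its first point.
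>
> Open exactly the facilities that are used.

The region $\Omega_j^t=\{(i,u):u\le x_{ij}^t\}$ has measure at least $1/2$. Client $j$ is therefore late with probability at most $e^{-k}$. Its first point has facility $i$ with probability $x_{ij}^t/|\Omega_j^t|\le4p_{ij}^t$. We bound the three costs in turn, first for a fixed input and then on average.

**Facility cost.** Clients that are not late use points with $u\le\max_jx_{ij}^t$ and $s\le2k$. By (4), there are at most $4ky_t$ such points in expectation. By (5), the $k$ snapshots contribute at most another $4ky_t$ facilities. Every remaining client is invalid in slot 0, and by (8) the expected number of these is at most $4\le4y_t$. Hence $\mathbb E|A_t|\le12ky_t$. On average over the input, the facility cost is at most $12k$ times that of the optimal solution.

**Connection cost.** Lateness is independent of the snapshots. By (6),

$$\Pr[\phi_t(j)=i]\le4p_{ij}^t+e^{-k}\cdot8k\,p_{ij}^t\le7p_{ij}^t.$$

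On average over the input, the connection cost is at most 7 times that of the optimal solution.

**Switching cost.** The first point of $j$ changes in round $t\ge2$ exactly when the earliest point over $\Omega_j^{t-1}\cup\Omega_j^t$ lies outside the intersection of the two regions. This has probability at most $2\sum_i|x_{ij}^t-x_{ij}^{t-1}|$. If the first point does not change, then $j$ can switch only if it is late and $\chi_t(j)\ne\chi_{t-1}(j)$. By independence and Lemmas 6 and 7, the expected number of switches is at most

$$n+8\ln(1+2m)\,J+e^{-k}\cdot O\big(k\,n^{1/k}\log n\log(mn)\big)\,J.$$

**Proof of Theorem 2.** The three bounds give (3) with $\alpha=12k$, $\xi=7$ and the stated $\beta$, for every finitely supported distribution. Lemma 5 yields one algorithm with these ratios on all inputs.

For $k=\lceil2\sqrt{\ln n}\,\rceil$, we have $e^{-k}n^{1/k}\le e^{-1.5\sqrt{\ln n}}$, while $k\log n\log(mn)=O(\log^{5/2}n\cdot\log m)$. Hence $\beta=O(\log m)$. $\square$

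## 6. Discussion

For general distances and polynomially related $m$ and $n$, the $O(\log n)$ facility ratio of [2] can be lowered to $O(\sqrt{\log n})$ at the same switching ratio. It cannot be lowered further by more than a constant factor unless the switching ratio exceeds every polylogarithm.

The lower bound concerns the three ratios separately and does not raise the $\Omega(\log m)$ bound of [2] on the total cost. It is also not a lower bound for metric instances with the usual connection cost. It does hold for evolving metrics if each client is charged only for the excess over the distance to its nearest facility in $F$. Indeed, adding $\Delta$ to all our distances gives a metric with nonzero distances in $\{\Delta,2\Delta\}$ and leaves the excess unchanged.

The algorithm of Theorem 2 is nonconstructive. An efficient version with $a_0=0$ is unlikely, since a single round with tiny $g$ would approximate Set Cover within $O(\sqrt{\log n})$, below its hardness threshold [13].

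Our bounds leave the threshold between $\Omega(\sqrt{\log m})$ and $O(\sqrt{\log n})$ when $n$ is superpolynomial in $m$. It would be interesting to know whether it is $\Theta(\sqrt{\log\min\{m,n\}})$ for all $m$ and $n$.
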